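# The Minimal Search Space for Conditional Causal Bandits with an Unknown Graph and Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph tells a bandit learner which interventions it can ignore. In practice the graph is learned from observational data, latent confounders cannot be excluded, and only a Markov equivalence class is available. We determine the minimal search space in this situation for conditional interventions, which set each chosen variable as a function of everything observed before it. The class can contain exponentially many graphs, but one of them carries the entire answer. It is obtained from the partial ancestral graph by orienting each edge separately, and its minimal search space is that of the whole class. This holds for arbitrary confounding, any number of interventions, and any set of non-manipulable variables. We characterize this space graphically, prove that it is unique, and compute it in polynomial time for every fixed budget. If the temporal order of the variables is also withheld, the problem becomes NP-complete, already for single-node interventions.

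## 1 Introduction

In a causal bandit, the arms are interventions on a causal model and the reward is one of its variables, $Y$ (Lattimore et al., 2016). Lee and Bareinboim (2018) showed that the causal graph rules out many hard interventions before any arm is pulled. Simoes et al. (2026) did the same for *conditional* interventions, in which the assigned value depends on earlier observations. They characterized the smallest set of nodes that always contains a best node to intervene on, called the mGISS, and computed it in linear time.

Their result assumes that the graph is known, that there are no latent confounders, and that one node is intervened on. They leave the removal of each assumption open. The first two matter most in applications, since a learner who still needs to experiment rarely knows the graph, and one overlooked confounder can make a discarded node the best one.

Conditional independence tests determine only a Markov equivalence class. One could prune with each member and take the union, as Simoes et al. suggest for families of candidate graphs. With confounders, however, a class on $n$ variables can have $2^{\Omega(n^2)}$ members, which disagree about what causes what. For hard interventions, Park et al. (2025) and Park and Lee (2026) handle such classes with a search algorithm.

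**Novelty and contributions:** We show that *for conditional interventions, the whole equivalence class can be replaced by one explicit graph*. Besides the class, the learner knows only the order in which the variables are observed, which it needs in order to specify its arms. Our contributions are as follows.

- (a) We construct a canonical member $G^*$ of the class and prove that its minimal search space is the unique minimal search space of the class, for every intervention budget (Theorem 11).
- (b) We characterize this space graphically and compute it in polynomial time for each fixed budget. For single-node interventions the time is $O(|\mathbf V|(|\mathbf V|+|E|))$ (Theorem 15).
- (c) Without the temporal order, the problem remains polynomial if confounders are excluded, and is NP-complete otherwise (Theorem 16).

One consequence concerns the mGISS itself. If some DAG that respects the order explains the observed independences, then its mGISS, together with the option of not intervening, is valid *whatever confounders are actually present* (Corollary 12). Proofs are in the appendix.

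## 2 Preliminaries

**Graphs and causal models.** Let $\mathbf V$ be a finite set of observed variables with a total temporal order $<$, and let $Y\in\mathbf V$ be the reward. A *graph* is an acyclic directed mixed graph, whose bidirected edges stand for latent confounders. A pair joined by both $A\to B$ and $A\leftrightarrow B$ is a *bow*. A graph is *ordered* if every directed edge points forward in time.

We write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, ancestors and descendants. Each node is its own ancestor and descendant. The *districts* of an induced subgraph $G[\mathbf W]$ are its connected components under bidirected edges.

A structural causal model (SCM) on $G$ gives each variable a finite range and an assignment $V=f_V(\mathrm{Pa}(V),N_V)$. The noise vectors $N_{\mathbf A}$ and $N_{\mathbf B}$ are independent whenever $\mathbf A$ and $\mathbf B$ are disjoint and no bidirected edge joins them. Assignments may ignore arguments, so an SCM on $G$ is also an SCM on every supergraph.

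**Conditional interventions.** A *target* is a possibly empty set $\mathbf S$ of nodes preceding $Y$. A *policy* on $\mathbf S$ replaces the assignment of each $X\in\mathbf S$ by a function of all variables preceding $X$. The *value* $\mu(\mathbf S)$ is the largest expected reward of a policy on $\mathbf S$. Randomized policies are mixtures of deterministic ones, so they do no better.

**Markov equivalence.** Two graphs are *Markov equivalent* if they have the same m-separations, and hence imply the same conditional independences. Let $\mathcal C$ be an equivalence class. Its *partial ancestral graph* (PAG) has an edge between each pair of nodes that no set m-separates. The edge between $A$ and $B$ has an arrowhead at $A$ exactly when $A$ is an ancestor of $B$ in no member of $\mathcal C$. We use no other marks.

Under faithfulness, the FCI algorithm recovers the PAG from the independences of the observational distribution (Spirtes et al., 2000; Zhang, 2008). We write $\mathcal C_<$ for the set of ordered members of $\mathcal C$. It contains the true graph, so it is nonempty.

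**Conditional causal bandits.** Fix a nonempty family $\mathcal A$ of *feasible* targets that is closed under taking subsets. The main example is *budget $K$*, consisting of all targets of size at most $K$. Non-manipulable nodes and limits on total cost are also covered. An arm is a feasible target together with a policy on it. The learner knows $<$, $\mathcal A$ and the PAG. Our task is to decide which targets it must consider.

## 3 Conditional-Intervention Superiority

We begin by comparing two targets on one ordered graph. The criterion takes a form that we can later transport across an equivalence class.

**Definition 1 (Superiority).** A target $\mathbf T$ is *superior* to $\mathbf S$ over a set of ordered graphs if, in every SCM on any of them, some subset of $\mathbf T$ has value at least $\mu(\mathbf S)$.

**Definition 2 (Upstream set).** For a target $\mathbf S$ and a node $D$, let
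$$\mathrm{Up}(D)=\mathrm{An}(D)\cup\{V: V<X\text{ for some }X\in\mathbf S\cap\mathrm{An}(D)\}.$$

These are the nodes that can influence $D$ under a policy on $\mathbf S$. None of them is later than $D$. The set contains the parents of each of its nodes, and all predecessors of each of its nodes in $\mathbf S$.

**Definition 3 (Regions and leaks).** A *region* for $\mathbf S$ is a set $\mathbf F$, disjoint from $\mathbf S$, whose latest node is $Y$. Its *border* is $\partial\mathbf F=\mathrm{Pa}(\mathbf F)\setminus\mathbf F$. A *leak* of $\mathbf F$ is a path
$$R\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_k,\qquad k\ge1,\quad R\notin\mathbf F\cup\mathbf S,\quad Z_1,\dots,Z_k\in\mathbf F,$$
such that $R\in\mathrm{Up}(D)$ for some $D\in\mathrm{Pa}(\mathbf F)$ with $D<Z_k$. A region without leaks is *sealed*.

The node $D$ can always be taken in $\partial\mathbf F$. Indeed, some directed path reaches $D$ from $R$, or from a node of $\mathbf S$ later than $R$. If $D\in\mathbf F$, replace it by the last node of that path outside $\mathbf F$.

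An agent controlling the border can try to imitate a policy on $\mathbf S$ by simulating everything outside $\mathbf F$. A leak obstructs this. The agent must commit to $D$, which may depend on $R$, while $R$ carries information about a part of $\mathbf F$ that has not yet been observed. This is the only obstruction.

**Proposition 4 (Superiority on one graph).** *Let $G$ be an ordered graph and let $\mathbf S,\mathbf T$ be targets.*

*(a) If $\mathbf F$ is sealed for $\mathbf S$, then $\mu(\partial\mathbf F)\ge\mu(\mathbf S)$ in every SCM on $G$.*

*(b) Suppose no region sealed for $\mathbf S$ has its border in $\mathbf T$. Then for every $\varepsilon>0$ there is an SCM on $G$, with $Y\in\{0,1\}$, in which $\mu(\mathbf S)=1$ and every subset of $\mathbf T$ has value at most $\varepsilon$.*

**Example 5.** Consider $X\to D\to Y$ with $D\leftrightarrow B\leftrightarrow Y$, and let $\mathbf S=\{X\}$. If $X<B<D$, the region $\{Y\}$ is sealed, so $\{D\}$ is superior to $\{X\}$. If $B<X$, then $B\leftrightarrow Y$ is a leak and superiority fails. To see this, take independent fair bits $U_1,U_2$ and set
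$$B=U_1\oplus U_2,\qquad X=0,\qquad D=X\oplus U_1,\qquad Y=\mathbf 1[D=U_2].$$
The policy $X=B$ earns $1$, while every policy on $D$ earns $1/2$.

## 4 Graphical Characterization of the Minimal Search Space

**Goal.** We want the smallest family of targets that is sure to contain a best one. A best target can often be padded with irrelevant nodes, so we ask for one without superfluous nodes.

**Definition 6 (Search space).** In a given SCM, a feasible target is *optimal* if it maximizes $\mu$ over $\mathcal A$. A subfamily of $\mathcal A$ is a *search space* for a set of ordered graphs if, in every SCM on any of them, it contains an optimal target with no optimal proper subset.

For an ordered graph $G$, define
$$\mathcal M(G)=\{\mathbf S\in\mathcal A:\ \mathbf S\subseteq\partial\mathbf F\text{ for every }\mathbf F\text{ sealed for }\mathbf S\text{ with }\partial\mathbf F\in\mathcal A\}.$$

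**Proposition 7.** *$\mathcal M(G)$ is a search space for $G$. For each $\mathbf S\in\mathcal M(G)$ and $\varepsilon>0$, there is an SCM on $G$, with $Y\in\{0,1\}$, in which $\mu(\mathbf S)=1$ and every feasible target not containing $\mathbf S$ has value at most $\varepsilon$. Hence every search space for $G$ contains $\mathcal M(G)$.*

**Intuition.** Adding edges admits more SCMs, so only the edge-maximal members of $\mathcal C_<$ matter. There can still be many of them. For example, in $A\leftarrow B\to C$ either edge can be made a bow without changing the independences, but both cannot.

Two facts resolve this. First, all maximal members agree except on their bows. Second, a bow $R\to V$, $R\leftrightarrow V$ escapes detection only when all parents of $R$ also appear as parents of $V$. An imitator who already supplies the right inputs to $V$ then supplies the right inputs to $R$. It can leave $R$ alone and observe the result.

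**Definition 8 (Canonical graph).** The *canonical graph* $G^*$ has one edge for each adjacent pair $A<B$ of the PAG. This edge is $A\leftrightarrow B$ if the PAG has an arrowhead at $A$, and $A\to B$ otherwise.

**Proposition 9 (Structure of the class).** *The graph $G^*$ belongs to $\mathcal C_<$. Every edge-maximal member of $\mathcal C_<$ is obtained from $G^*$ by turning some directed edges into bows.*

**Proposition 10 (Bows can be absorbed).** *Let $H$ be an edge-maximal member of $\mathcal C_<$. If $\mathbf F$ is sealed for $\mathbf S$ in $G^*$, then some region $\mathbf F'$ with $\partial\mathbf F'\subseteq\partial\mathbf F$ is sealed for $\mathbf S$ in $H$.*

These give our main result.

**Theorem 11 (One graph suffices).** *For every nonempty class $\mathcal C_<$ and every feasible family $\mathcal A$:*

*(i) $\mathbf T$ is superior to $\mathbf S$ over $\mathcal C_<$ if and only if some region sealed for $\mathbf S$ in $G^*$ has its border in $\mathbf T$.*

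*(ii) $\mathcal M(G^*)$ is a search space for $\mathcal C_<$ and is contained in every other one. Moreover,*
$$\bigcup_{G\in\mathcal C_<}\mathcal M(G)=\mathcal M(G^*).$$

Since $G^*$ is itself a candidate for the true graph, Proposition 7 shows what further pruning costs. A learner that keeps neither $\mathbf S\in\mathcal M(G^*)$ nor a superset of it can lose $1-\varepsilon$ in every round.

**Corollary 12.** *If $\mathcal C_<$ contains a DAG $G$, then $G^*=G$. For budget one, the minimal search space of the entire class then consists of $\emptyset$ and the singletons $\{X\}$ with $X\in\mathrm{mGISS}_Y(G)$.*

**Remark 13.** The use of conditional interventions is essential. Take the DAG with edges $X\to C$, $B\to C$, $B\to Y$ and $C\to Y$. On it, some hard intervention on $\{B,C\}$ is always optimal. Adding $B\leftrightarrow Y$ preserves its independences and allows the model $B=U$, $X=0$, $C=B\oplus X$, $Y=C\oplus U$, with $U$ a fair bit. Now $\mathit{do}(X=1)$ earns $1$, while hard interventions on subsets of $\{B,C\}$ earn at most $1/2$. The conditional intervention $C=B\oplus1$ closes this gap.

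## 5 Algorithm to Find the Minimal Search Space

The canonical graph is built in one pass over the PAG. By Theorem 11, running the following procedure on $G^*$ decides superiority over the whole class.

> **Algorithm 1.** Input: an ordered graph and targets $\mathbf S,\mathbf T$.
>
> 1. Set $\mathbf F\leftarrow\{Y\}$.
> 2. While $\mathbf F\cap\mathbf S=\emptyset$:
>    - if some node of $\partial\mathbf F$ is not in $\mathbf T$, add it to $\mathbf F$;
>    - otherwise, if $\mathbf F$ has a leak, add the first node $R$ of that leak;
>    - otherwise, return **yes**.
> 3. Return **no**.

**Proposition 14.** *Algorithm 1 returns yes exactly when some region sealed for $\mathbf S$ has its border in $\mathbf T$. It runs in time $O(|\mathbf V|(|\mathbf V|+|E|))$.*

A feasible $\mathbf S$ lies in $\mathcal M(G^*)$ exactly when the answer is no for every feasible $\mathbf T\not\supseteq\mathbf S$. For budget $K$, the whole space is therefore found with $O(|\mathbf V|^{2K})$ calls. If every set of manipulable nodes is feasible, membership takes $|\mathbf S|$ calls: for each $X\in\mathbf S$, let $\mathbf T$ consist of all manipulable nodes except $X$.

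For single nodes there is a closed form. Call $D\notin\{X,Y\}$ a *bottleneck* of $X$ if it lies on every directed path from $X$ to $Y$. Put
$$\mathbf A_X=\big(\mathrm{An}(Y)\cup\{V:V<X\}\big)\setminus\{X\}.$$
A bottleneck $D$ is *bridged* if some district of $G[\mathbf A_X]$ contains both a descendant of $X$ no later than $D$ and a node later than $D$.

**Theorem 15 (Single-node interventions).** *For budget one and an ordered graph $G$, a target $\{X\}$ lies in $\mathcal M(G)$ if and only if $X\in\mathrm{An}(Y)$ and every bottleneck of $X$ is bridged. Applied to $G^*$, this gives the minimal search space of $\mathcal C_<$ in total time $O(|\mathbf V|(|\mathbf V|+|E|))$.*

## 6 Unknown Temporal Order

One may wish to prune before even the order is known. A target must then be kept if it lies in $\mathcal M(G)$ for some candidate graph $G$ and some order compatible with $G$. In the next theorem, the class is given by one of its members.

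**Theorem 16.** *(a) If the candidates are the DAGs in a Markov equivalence class, then for each fixed budget $K$ one can decide in polynomial time whether a target must be kept.*

*(b) If the candidates are all graphs in a Markov equivalence class, this problem is NP-complete, already for $K=1$.*

## 7 Related Work

The closest work is that of Simoes et al. (2026), whose characterization is recovered by Theorem 15 when there are no bidirected edges. Sealed regions are modelled on the territories and interventional borders that Lee and Bareinboim (2018) introduced for hard interventions. Lee and Bareinboim (2020) give sufficient conditions for one policy scope to dominate another on a known graph.

Park et al. (2025) and Park and Lee (2026) study hard interventions under Markov equivalence. They characterize possibly-optimal sets for maximal ancestral graphs and give a search algorithm for PAGs. Remark 13 shows that the reduction to $G^*$ does not carry over to their arms. Elahi et al. (2024) instead use experiments to learn the part of the graph needed for pruning.

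Proposition 9 is an ordered counterpart of the constructions of equivalent graphs with few arrowheads by Zhang and Spirtes (2005) and Zhang (2008). Its proof rests on the equivalence criterion of Hu and Evans (2020). Andrews et al. (2020) treat tiered background knowledge, but exclude confounding between tiers.

The imitation argument for Proposition 4(a) is of the kind used for sequential back-door criteria (Pearl and Robins, 1995; Kumor et al., 2021). The proof of Proposition 4(b) combines the standard parity construction along a collider path with a table-lookup device of van Merwijk et al. (2022), also used by Carey et al. (2024).

## 8 Discussion and Conclusion

To prune conditional interventions, a learner can treat one graph, read off the PAG and the temporal order, as if it were the true one. The result is safe for every confounded model in the class, and no smaller search space has this property.

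We have assumed finite ranges, no selection bias, policies that see the entire past, and a target chosen before each round. We also take the PAG as given. Learning it requires faithfulness and can be expensive, and the observational distribution may carry useful information beyond its independences. The complexity of membership in $\mathcal M(G^*)$ when the budget is part of the input remains open.

## References

- B. Andrews, P. Spirtes and G. Cooper. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*, 2020.
- R. Carey, S. Lee and R. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.
- M. Q. Elahi, M. Ghasemi and M. Kocaoglu. Partial structure discovery is sufficient for no-regret learning in causal bandits. *NeurIPS*, 2024.
- Z. Hu and R. Evans. Faster algorithms for Markov equivalence. *UAI*, 2020.
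- D. Kumor, J. Zhang and E. Bareinboim. Sequential causal imitation learning with unobserved confounders. *NeurIPS*, 2021.
- F. Lattimore, T. Lattimore and M. Reid. Causal bandits: learning good interventions via causal inference. *NeurIPS*, 2016.
- S. Lee and E. Bareinboim. Structural causal bandits: where to intervene? *NeurIPS*, 2018.
- S. Lee and E. Bareinboim. Characterizing optimal mixed policies: where to intervene and what to observe. *NeurIPS*, 2020.
- C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
- C. van Merwijk, R. Carey and T. Everitt. A complete criterion for value of information in soluble influence diagrams. *AAAI*, 2022.
- M. W. Park, A. Arditi, E. Bareinboim and S. Lee. Structural causal bandits under Markov equivalence. *NeurIPS*, 2025.
- M. W. Park and S. Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.
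- J. Pearl and J. Robins. Probabilistic evaluation of sequential plans from causal models with hidden variables. *UAI*, 1995.
- T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.
- F. N. F. Q. Simoes, I. Feigenbaum, M. Dastani and T. van Ommen. The minimal search space for conditional causal bandits. *UAI*, 2026. arXiv:2502.06577.
- P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.
- J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.
- J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

# Supplementary Material

## A Proofs for Conditional-Intervention Superiority

### A.1 Proof of Proposition 4(a)

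Fix an SCM and a policy $g$ on $\mathbf S$. Let $D_1<\dots<D_m$ be the border of $\mathbf F$. Define
$$\mathbf B_j=\bigcup_{i\le j}\mathrm{Up}(D_i)\setminus(\mathbf F\cup\mathbf S),$$
and let $\mathbf E_j$ be the union of those districts of $G[\mathbf F]$ that lie entirely before $D_j$.

A bidirected edge from $\mathbf B_j$ to $\mathbf F\setminus\mathbf E_j$ would start a leak, so there is none. There is also none from $\mathbf E_j$ to $\mathbf F\setminus\mathbf E_j$. Hence
$$(N_{\mathbf B_j},N_{\mathbf E_j})\ \text{ is independent of }\ N_{\mathbf F\setminus\mathbf E_j}.\tag{1}$$

Evaluate the nodes of $\mathrm{Up}(D_j)\setminus\mathbf F$ in temporal order, using $g$ on $\mathbf S$ and the assignments elsewhere. This expresses $D_j$, under $g$, as a function $h_j$ of $N_{\mathbf B_j}$ and of the nodes of $\mathbf F$ before $D_j$.

Fix values $\mathbf v$ for $\mathbf F\cup\partial\mathbf F$. For $\mathbf W\subseteq\mathbf F$ and $0\le j\le m$, define the events
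$$\Omega_{\mathbf W}=\{f_V(\mathbf v_{\mathrm{Pa}(V)},N_V)=v_V\text{ for all }V\in\mathbf W\},$$
$$\Gamma_j=\{h_i(N_{\mathbf B_i},\mathbf v)=v_{D_i}\text{ for all }i\le j\}.$$
By induction along the order, $\mathbf F\cup\partial\mathbf F$ takes the value $\mathbf v$ under $g$ exactly on $\Omega_{\mathbf F}\cap\Gamma_m$.

Put $\pi_j=P(\Gamma_j\mid\Gamma_{j-1}\cap\Omega_{\mathbf E_j})$, taking $\pi_j$ uniform in $v_{D_j}$ if the conditioning event is null. This quantity depends only on $v_{D_j}$ and earlier entries of $\mathbf v$, and it sums to one over $v_{D_j}$. So $\pi=(\pi_j)$ is a randomized policy on $\partial\mathbf F$. By (1),
$$P(\Omega_{\mathbf F}\cap\Gamma_j)=P(\Omega_{\mathbf F\setminus\mathbf E_j})\,P(\Omega_{\mathbf E_j}\cap\Gamma_j)=\pi_j\,P(\Omega_{\mathbf F}\cap\Gamma_{j-1}).$$
The probability of $\mathbf v$ under $g$ is therefore $P(\Omega_{\mathbf F})\prod_j\pi_j$, which is also its probability under $\pi$. Since $Y\in\mathbf F$, the two policies have the same expected reward. ∎

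### A.2 Proof of Proposition 4(b)

Algorithm 1 answers yes only when it holds a sealed region with border in $\mathbf T$. Under the hypothesis it therefore answers no. It builds sets $\{Y\}=\mathbf F_0\subset\dots\subset\mathbf F_t$, one node at a time. All but the last are regions, and the last node added lies in $\mathbf S\setminus\mathbf T$.

Call $\mathbf F$ *decisive* if, for every $\varepsilon>0$, there are an SCM on $G$ and a pass/fail test of the values of $\mathbf F$ such that:

- some policy on $\mathbf S$ passes with probability one;
- every policy on a subset of $\mathbf T\setminus\mathbf F$ passes with probability at most $\varepsilon$.

Variables may take tuples as values, and nodes after $Y$ stay constant throughout. It suffices to show that $\{Y\}$ is decisive, since we can then replace $Y$ by the result of the test. We use backward induction.

The set $\mathbf F_t$ contains some $X\in\mathbf S\setminus\mathbf T$. Give $X$ the range $\{0,1\}$, let every assignment be constantly $0$, and test whether $X=1$. So $\mathbf F_t$ is decisive.

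Now let $\mathbf F=\mathbf F_i$, and take a model and a test for $\mathbf F_{i+1}$ with error $\varepsilon$.

**Case 1: a parent $P\notin\mathbf T$ was added.** Give a child of $P$ in $\mathbf F$ an extra coordinate that copies $P$, and let the test read the copy. None of the policies under consideration intervenes on this child. The copy gives a policy no new information, and $\mathbf T\setminus\mathbf F=\mathbf T\setminus\mathbf F_{i+1}$. So both conditions persist.

**Case 2: the first node $R$ of a leak was added.** Let the leak be $R\leftrightarrow Z_1\leftrightarrow\dots\leftrightarrow Z_k$, with $R\in\mathrm{Up}(D)$, $D<Z_k$ and $D\to C\in\mathbf F$. We extend the model so that the value of $R$ can be reported to $C$, and false reports are detected. The old coordinates keep their assignments.

Let $U_0,\dots,U_{k-1}$ be fresh independent uniformly random functions from the old range of $R$ to $\mathbb Z_q$. Attach them, in order, as shared noise to the $k$ edges of the leak. Add the following coordinates.

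- For $j<k$, the node $Z_j$ displays $\Delta_j=U_{j-1}-U_j$. The node $Z_k$ displays $U_{k-1}$. These $k$ displays sum to $U_0$.
- The node $R$ displays the *message* $(x,U_0(x))$, where $x$ is its old coordinate.
- Choose a directed path to $D$ from $R$, or from a node of $\mathbf S$ later than $R$, and extend it by $D\to C$. Each node on it after the first copies the message coordinate of the previous node. If the first node is not $R$, its assignment sets its message coordinate to a constant.

The new test reads the message $(x',u)$ at $C$ and recovers $U_0$ from the $Z_j$. It passes if $u=U_0(x')$ and the old test passes with $x'$ in place of $R$. It reads only $\mathbf F$.

Extend the successful policy on $\mathbf S$ by copying the message of $R$ at each node of $\mathbf S$ on the path. As $R$, $C$ and the $Z_j$ are outside $\mathbf S$, this policy passes surely.

Now consider a policy on $\mathbf T'\subseteq\mathbf T\setminus\mathbf F$. It does not intervene on $C$ or on any $Z_j$, so the message at $C$ is the message at $D$. Let $N$ be the old noise and $\Delta=(\Delta_j)_{j<k}$. The table $U_0$ is uniform and independent of $(N,\Delta)$. The remaining display, at $Z_k$, appears only after $D$.

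If $R\in\mathbf T'$, the message at $D$ is a function of $(N,\Delta)$. The test then passes with probability at most $1/q$.

If $R\notin\mathbf T'$, then $x$ is a function of $(N,\Delta)$, and the message at $D$ is a function of $(N,\Delta,U_0(x))$. Given these, the other entries of $U_0$ are uniform. So the probability of passing with $x'\ne x$ is at most $1/q$.

Passing with $x'=x$ requires the old test to pass. Condition on all the $U_j$, which are independent of $N$. The new coordinates at each node are then functions of the old coordinates up to that node. The policy thus induces a policy on $\mathbf T'\subseteq\mathbf T\setminus\mathbf F_{i+1}$ in the old model, which passes with probability at most $\varepsilon$.

The total is at most $\varepsilon+1/q$. Since $\varepsilon$ and $q$ are arbitrary, $\mathbf F$ is decisive. ∎

## B The Minimal Search Space of One Graph

The following lemma shows that an imitator never needs to depart from $\mathbf S$ by first making an additional intervention.

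**Lemma 17.** *Let $\mathbf F$ be sealed for $\mathbf S$, with border $\mathbf T$. If the earliest node $D_0$ of the symmetric difference $\mathbf S\triangle\mathbf T$ lies in $\mathbf T$, then some sealed region has its border in $\mathbf T\setminus\{D_0\}$.*

*Proof.* Let $\mathbf B$ be the union of $\mathrm{Up}(D)$ over $D\in\mathbf T$ with $D\le D_0$, and put $\mathbf F'=\mathbf F\cup(\mathbf B\setminus\mathbf S)$. The set $\mathbf B$ is closed under taking parents, and its latest node is $D_0\in\mathbf F'$. Since $\mathbf S$ and $\mathbf T$ agree before $D_0$, we have $\mathbf B\cap\mathbf S\subseteq\mathbf T$. Hence $\partial\mathbf F'\subseteq\mathbf T\setminus\{D_0\}$.

Suppose $\mathbf F'$ has a leak from $R$ to $Z_k$, with $R\in\mathrm{Up}(D)$, $D\in\partial\mathbf F'$ and $D<Z_k$. As $R\notin\mathbf B$, we have $D>D_0$. Thus $Z_k>D_0$, and so $Z_k\in\mathbf F$.

Let $R'$ be the last node of the leak outside $\mathbf F$. It is either $R$ or a node of $\mathbf B\setminus\mathbf S$. In both cases it is upstream of a node of $\mathbf T$ earlier than $Z_k$. The subpath from $R'$ is then a leak of $\mathbf F$, a contradiction. ∎

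**Proof of Proposition 7.** Give the $i$th node in time the weight $2^{-i}$. In a given SCM, let $\mathbf S$ be the optimal target of least total weight. No proper subset of it is optimal.

Suppose $\mathbf S\notin\mathcal M(G)$. Among the sealed regions whose border is feasible and does not contain $\mathbf S$, choose one with a smallest border $\mathbf T$. By Lemma 17, the earliest node of $\mathbf S\triangle\mathbf T$ lies in $\mathbf S$, so $\mathbf T$ has smaller weight. By Proposition 4(a), $\mathbf T$ is optimal. This contradiction shows that $\mathcal M(G)$ is a search space.

Now let $\mathbf S\in\mathcal M(G)$, and let $\mathbf T\not\supseteq\mathbf S$ be feasible. Since $\mathcal A$ is closed under subsets, no sealed region has its border in $\mathbf T$. So Proposition 4(b) supplies a model for $\mathbf T$.

Run these models independently side by side, one for each such $\mathbf T$, and let the reward be the product of their rewards. Then $\mu(\mathbf S)=1$. Given a policy on $\mathbf T$, condition on the noise of all components other than that of $\mathbf T$. What remains is a policy in the component of $\mathbf T$, so $\mu(\mathbf T)\le\varepsilon$.

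For $\varepsilon<1$, every optimal target in this model contains $\mathbf S$, and $\mathbf S$ is optimal. So every search space contains $\mathbf S$. ∎

## C Proofs for Markov Equivalence Classes

Call a nonempty set $\mathbf W$ *linked* in $G$ if $\mathbf W\subseteq\mathbf D\cup\mathrm{Pa}(\mathbf D)$ for some district $\mathbf D$ of $G[\mathrm{An}(\mathbf W)]$. A node of $\mathbf W$ with no child in $\mathrm{An}(\mathbf W)$ must then lie in $\mathbf D$. These are the *parametrizing sets* of Hu and Evans (2020). We use two published results.

**(F1)** Two acyclic directed mixed graphs are Markov equivalent if and only if they have the same linked sets. Equivalence can be tested in polynomial time (Hu and Evans, 2020).

**(F2)** No set m-separates two nodes if and only if they are joined by an inducing path, that is, a path whose inner nodes are colliders and ancestors of an endpoint. Equivalently, the pair is linked. Join each linked pair of $G$ by $A\to B$ if $A\in\mathrm{An}(B)$, and by $A\leftrightarrow B$ if neither is an ancestor of the other. The result is a maximal ancestral graph (MAG) that is Markov equivalent to $G$ (Richardson and Spirtes, 2002).

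In the rest of this appendix, $H$ is an edge-maximal member of $\mathcal C_<$. Ancestors refer to $H$ unless stated otherwise.

**Lemma 18.** *Let $A\ne B$.*

*(a) If $A$ and $B$ lie in one district of $H[\mathrm{An}(\{A,B\})]$, then $A\leftrightarrow B$ is in $H$.*

*(b) If $\{A,B\}$ is linked and $A\in\mathrm{An}(B)$, then $A\to B$ is in $H$.*

*(c) If $\{A,B\}$ is linked and neither is an ancestor of the other, then $A\leftrightarrow B$ is in $H$.*

*(d) If $\{A,B\}$ is linked, $A<B$, and $A$ is an ancestor of $B$ in some member of $\mathcal C$, then $A\to B$ is in $H$.*

*Proof.* (a) Adding $A\leftrightarrow B$ changes no ancestor set and no district of any $H[\mathrm{An}(\mathbf W)]$. So it changes no linked set. By (F1) and maximality, the edge is already present.

(b) The node $A$ is a member or a parent of the district of $B$ in $H[\mathrm{An}(B)]$. The same then holds in every $H[\mathrm{An}(\mathbf W)]$ containing $B$. Adding $A\to B$ changes no ancestor set, so it changes no linked set.

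(c) Neither node has a child in $\mathrm{An}(\{A,B\})$. So they lie in one district, and (a) applies.

(d) In a member of $\mathcal C$ where $A$ is an ancestor of $B$, removing $A$ from a set containing $B$ does not change its ancestors. By (F1), therefore,
$$\text{if }\mathbf W\text{ is linked and contains }A\text{ and }B,\text{ then }\mathbf W\setminus\{A\}\text{ is linked.}\tag{2}$$
Suppose $A\to B$ is not in $H$. By (b) and (c), $A\notin\mathrm{An}(B)$ and $A\leftrightarrow B$. We first show that
$$C\leftrightarrow B\quad\text{for every }C\in\mathrm{An}(A)\setminus\mathrm{An}(B).\tag{3}$$
This holds for $C=A$. Otherwise, $C$ has a child $C'$ in $\mathrm{An}(A)\setminus\mathrm{An}(B)$, and $C'\leftrightarrow B$ by backward induction on the order. The district of $B$ in $H[\mathrm{An}(\{A,B\})]$ contains $A$ and $C'$, so $\{A,B,C\}$ is linked. By (2), $\{B,C\}$ is linked. Since $C<B$ and $C\notin\mathrm{An}(B)$, part (c) gives (3).

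Let $H'$ be $H$ with $A\to B$ added. It is ordered, and every set linked in $H$ is linked in $H'$. Conversely, let $\mathbf W$ be linked in $H'$ through a district $\mathbf D$. If $B\notin\mathrm{An}(\mathbf W)$, the new edge plays no role and $\mathbf W$ is linked in $H$.

Assume $B\in\mathrm{An}(\mathbf W)$. The ancestors of $\mathbf W$ in $H'$ form the set $\mathrm{An}(\mathbf W\cup\{A\})$. Within this set $A$ and $B$ share a district, so $\mathbf D\cup\mathrm{Pa}(\mathbf D)$ is the same in $H$ and $H'$. There are three cases.

- If $A\in\mathbf W$, the ancestor set is unchanged, so $\mathbf W$ is linked in $H$.
- If $B\notin\mathbf D$, then (3) gives $\mathbf D\subseteq\mathrm{An}(\mathbf W)$. So $\mathbf D$ is a district of $H[\mathrm{An}(\mathbf W)]$, and $\mathbf W$ is linked in $H$.
- If $B\in\mathbf D$ and $A\notin\mathbf W$, then $\mathbf W\cup\{A,B\}$ is linked in $H$. By (2), so is $\mathbf W\cup\{B\}$. This set has the same ancestors as $\mathbf W$, so $\mathbf W$ is linked in $H$.

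By (F1), $H'\in\mathcal C_<$, contradicting maximality. ∎

**Proof of Proposition 9.** Each directed edge of $H$ joins a linked pair and rules out a PAG arrowhead at its tail. So it is an edge of $G^*$. By Lemma 18(d), every directed edge of $G^*$ is in $H$.

The endpoints of a bidirected edge of $G^*$ are linked, and neither is an ancestor of the other in $H$. So this edge is in $H$ by Lemma 18(c). Any other bidirected edge of $H$ joins a linked pair that carries a directed edge in $G^*$, and so forms a bow.

Finally, this description shows that $G^*$ is the MAG of $H$. By (F2), $G^*\in\mathcal C_<$. ∎

**Proof of Proposition 10.** The graphs $H$ and $G^*$ have the same parents and the same upstream sets. Define
$$\mathbf F'=\mathbf F\cup\{R\notin\mathbf S:\ R\to V\text{ and }R\leftrightarrow V\text{ in }H\text{ for some }V\in\mathbf F\}.$$
For $R\in\mathbf F'\setminus\mathbf F$, let $\varphi(R)$ be such a $V$. If $P\to R$, then $\{P,\varphi(R)\}$ is linked, so $P\to\varphi(R)$ by Lemma 18(b). Hence $\mathrm{Pa}(\mathbf F')=\mathrm{Pa}(\mathbf F)$, and $\partial\mathbf F'\subseteq\partial\mathbf F$.

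Lemma 18(a) gives the following shortcut rule in $H$:
$$A\leftrightarrow Z\leftrightarrow B,\quad Z\to B,\quad A\ne B\quad\Longrightarrow\quad A\leftrightarrow B.\tag{4}$$

Suppose $\mathbf F'$ has a leak in $H$ from $R$ to a node later than $D$, where $D\in\mathrm{Pa}(\mathbf F)$ and $R\in\mathrm{Up}(D)$. Replace each of its nodes $Z\in\mathbf F'\setminus\mathbf F$ by the later node $\varphi(Z)$, one at a time. By (4), consecutive nodes remain equal or joined by a bidirected edge. So $H$ has a bidirected path that starts at $R$, continues inside $\mathbf F$, and ends later than $D$.

Take a shortest such path. Suppose one of its edges belongs to a bow, and consider the tail of the directed edge of that bow.

- The tail is not $R$, since $R\notin\mathbf F'\cup\mathbf S$.
- It is not an inner node, since (4) would shorten the path.
- It is not the last node. Otherwise the preceding node would also be later than $D$. That node differs from $R$ because $R\le D$, so the path could end there.

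The path thus contains no edge of a bow, and lies in $G^*$ by Proposition 9. It is a leak of $\mathbf F$ in $G^*$, a contradiction. ∎

**Proof of Theorem 11.** Every SCM on a member of $\mathcal C_<$ is an SCM on some edge-maximal member $H$.

(i) If the region exists, apply Proposition 10 and then Proposition 4(a) to $H$. If it does not, apply Proposition 4(b) to $G^*$, which belongs to $\mathcal C_<$.

(ii) Suppose a feasible $\mathbf S$ is not in $\mathcal M(G^*)$. Then some region sealed in $G^*$ has a feasible border not containing $\mathbf S$. By Proposition 10, the same holds in $H$. Thus $\mathcal M(H)\subseteq\mathcal M(G^*)$ for every edge-maximal $H$, and Proposition 7 shows that $\mathcal M(G^*)$ is a search space for $\mathcal C_<$.

By Proposition 7 again, every search space for $\mathcal C_<$ contains $\mathcal M(G)$ for each $G\in\mathcal C_<$, including $G^*$. Both remaining claims follow. ∎

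## D Proofs for the Algorithms

**Proof of Proposition 14.** A yes answer comes with the required region. Conversely, let $\widehat{\mathbf F}$ be sealed with border in $\mathbf T$. The algorithm maintains $\mathbf F\subseteq\widehat{\mathbf F}$. Indeed, a parent of $\mathbf F$ outside $\mathbf T$ must lie in $\widehat{\mathbf F}$, and a leak of $\mathbf F$ starting outside $\widehat{\mathbf F}$ would be a leak of $\widehat{\mathbf F}$. So $\mathbf F$ never meets $\mathbf S$, and the answer is yes.

There are at most $|\mathbf V|$ iterations. In each, a backward sweep finds for every node its earliest descendant in $\mathrm{Pa}(\mathbf F)$. Taking also the minimum over later nodes of $\mathbf S$ gives, for every $R$, the earliest $D\in\mathrm{Pa}(\mathbf F)$ with $R\in\mathrm{Up}(D)$. After finding the latest node of each district of $G[\mathbf F]$, one pass over the bidirected edges detects a leak. Each iteration thus takes linear time. ∎

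**Proof of Theorem 15.** If $X\notin\mathrm{An}(Y)$, the region $\mathrm{An}(Y)$ has empty border and is therefore sealed. So $\{X\}\notin\mathcal M(G)$.

Let $X\in\mathrm{An}(Y)$. The border of any region meets every directed path from $X$ to $Y$. So $\{X\}\notin\mathcal M(G)$ exactly when some sealed region has border $\{D\}$ for a bottleneck $D$. Note that $\mathrm{Up}(D)=\mathrm{An}(D)\cup\{V:V<X\}$. Let $\mathbf Q$ be the set of descendants of $X$ in $\mathbf A_X$ that are no later than $D$.

Suppose $D$ is not bridged, and put $\mathbf F=\mathbf A_X\setminus\mathbf Q$. The set $\mathbf A_X\cup\{X\}$ is closed under taking parents. An edge into $\mathbf F$ from $X$ or from $\mathbf Q\setminus\{D\}$ would give a directed path from $X$ to $Y$ that skips $D$. Hence $\partial\mathbf F=\{D\}$. A leak would start in $\mathbf Q$ and bridge $D$, so $\mathbf F$ is sealed.

Suppose instead that $D$ is bridged and that some sealed $\mathbf F$ has border $\{D\}$. An ancestor of $Y$ outside $\mathbf F$ is an ancestor of $D$, so $\mathbf A_X\subseteq\mathbf F\cup\mathrm{Up}(D)$. Take a bidirected path in $\mathbf A_X$ from some $Q\in\mathbf Q$ to a node later than $D$. Its last node lies in $\mathbf F$. Going backward, the absence of leaks puts every node of the path in $\mathbf F$. Thus $Q\in\mathbf F$ and $Q<D$. A directed path from $X$ to $Q$ then crosses the border before $D$, a contradiction.

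The bottlenecks of $X$ are the nodes of $\mathrm{De}(X)\cap\mathrm{An}(Y)$, other than $X$ and $Y$, that no directed edge within this set jumps over in time. Each district bridges an interval of times. So each $X$ is tested in linear time. ∎

**Proof of Corollary 12.** In a DAG, the linked pairs are the edges. An edge of an ordered DAG in $\mathcal C$ has no PAG arrowhead at its tail, so $G^*=G$. No bottleneck is bridged in a DAG. By Menger's theorem, a proper ancestor of $Y$ has no bottleneck exactly when it is a parent of $Y$ or has two internally disjoint directed paths to $Y$. This is the $\Lambda$-structure characterization of $\mathrm{mGISS}_Y(G)$ by Simoes et al. (2026). ∎

## E Proofs for an Unknown Temporal Order

We use the standard fact that Markov equivalent MAGs, and in particular DAGs, have the same adjacencies and unshielded colliders.

**Proof of Theorem 16(a).** In a DAG every region is sealed, and its border meets all directed paths from $\mathbf S$ to $Y$. Conversely, if $\mathbf T\not\ni Y$ meets all these paths, then the nodes that reach $Y$ avoiding $\mathbf T$ form a region with border in $\mathbf T$.

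By Menger's theorem, a feasible $\mathbf S$ therefore lies in $\mathcal M(G)$ exactly when the following holds for each $X\in\mathbf S$. Either $X\to Y$, or there are $K+1$ directed paths from $\mathbf S$ to $Y$ that pairwise share no node other than $X$ and $Y$.

These paths can be shortened to have no chords. Their inner nodes are then unshielded non-colliders. So any equivalent DAG that orients the first edge of each path in the same way contains all the paths.

It suffices to try all sets of at most $K(K+1)$ oriented edges. For each, find an equivalent DAG containing them if one exists, which takes polynomial time (Meek, 1995). Then test the path condition in that DAG by maximum flow. ∎

**Proof of Theorem 16(b).** For membership in NP, guess a graph and an order, and check them using (F1) and Theorem 15.

For hardness, take a 3-CNF formula with clauses $1,\dots,m$. Build a graph $G_0$ from the chain
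$$X=D_0\to D_1\to\dots\to D_{m+1}=Y.$$
For each literal occurrence $a$ in clause $i$, add nodes $W_a,Q_a,Z_a$ and edges
$$W_a\to Q_a\to D_{i+1},\qquad D_i\leftrightarrow Z_a\leftrightarrow Q_a.$$
Also add $Q_b\to Z_a$ whenever the occurrences $a$ and $b$ are complementary.

This graph is a MAG. No bidirected edge joins a node to one of its ancestors. Every bidirected edge contains a childless node $Z_a$, so an inducing path has at most one inner node. Such a node would be an ancestor of a neighbour whose edge has an arrowhead at it, which does not occur.

*Suppose the formula is satisfiable.* Choose a true occurrence in each clause, and order the nodes as follows:

1. all $W_a$, the unchosen $Q_a$, the chosen $Z_a$, and then $X$;
2. for $i=1,\dots,m$, the node $D_i$ followed by the chosen $Q_a$ of clause $i$;
3. the unchosen $Z_a$, and then $Y$.

No two chosen occurrences are complementary, so $G_0$ is ordered. Each bottleneck $D_i$ is bridged by $D_i\leftrightarrow Z_a\leftrightarrow Q_a$ for its chosen $a$. By Theorem 15, $\{X\}$ must be kept.

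*Conversely, suppose $\{X\}$ must be kept.* By Theorem 11, $\{X\}\in\mathcal M(G^*)$ for some order, and $G^*$ is a MAG equivalent to $G_0$. Every arrowhead of $G_0$ belongs to an unshielded collider. The unshielded non-colliders $D_{i-1}\to D_i\to D_{i+1}$ and $W_a\to Q_a\to\cdot$ then fix all tails except those at $X$ and the $W_a$. So $G^*$ equals $G_0$, except that edges at these nodes may be bidirected. The edge at $X$ is directed, since $X\in\mathrm{An}(Y)$.

Each of $D_1,\dots,D_m$ is thus a bottleneck and must be bridged. The proper descendants of $X$ are $D_1,\dots,D_{m+1}$. For $j\le m$, the district of $D_j$ in $G^*[\mathbf A_X]$ consists of $D_j$, the nodes $Z_a$ of clause $j$ that precede $X$, their $Q_a$, and possibly some $W_a$ that precede $X$. All of these precede $D_{j+1}$.

So $D_i$ can be bridged only by its own district. This requires an occurrence $a$ in clause $i$ with $Z_a<X$ and $Q_a>D_i$. Choose one in each clause. If two chosen occurrences $a,b$ were complementary, we would have $Q_b<Z_a<X$, contradicting $Q_b>X$. The chosen literals are therefore consistent, and the formula is satisfiable. ∎
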